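# An Eye for Whose Eye? Retaliation and Restitution under Anonymous Attacks in Mining Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Mining pools can profit from *block withholding* (BWH) and *fork after withholding* (FAW) attacks. Retaliation is known to deter these attacks between two pools when the attacker can be identified, whereas Eyal argued informally that anonymity makes such a truce unstable. We study a repeated game among $n$ open pools that hold all the mining power, in which pool sizes are uncertain and a pool can hide its own miners in other pools.

We first prove that retaliation fails. Any equilibrium in deterministic public strategies without side payments has, in one of $n$ possible states, an attack level bounded below independently of the discount factor. This holds even if victims measure attacks exactly. We then present a Restitution Strategy (RS), in which pools share every block reward and retaliate only against a refusal to share. RS neither detects attacks nor identifies attackers. It makes no-attack an exact perfect equilibrium when, for example, pools are patient enough, none holds half of the power, and all control the same fraction, at most a quarter, of their miners. Such sharing is also necessary: a fair no-attack equilibrium that tolerates uncertainty about pool sizes must remove mining luck completely. Finally, if hidden miners can mine solo and honest solo power is small, even payments cannot hold every pool to its fair share under deterministic public strategies.

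## 1 Introduction

In proof-of-work blockchains, miners join *pools* to smooth their income. A pool pays its members for partial proofs of work (PPoWs), although only full proofs of work (FPoWs) earn it anything. A rival can therefore join the pool, collect pay, and discard its FPoWs (BWH [2, 4]) or release them only to create forks (FAW [3]).

Eyal [2] showed that no-attack is not an equilibrium of the one-shot game among pools. He suggested that repetition might explain why attacks are rare, but argued that this situation is unstable because any pool can attack anonymously. Kwon, Kim, Yi and Kim [1] developed the repeated game. They proposed Adaptive Retaliation Strategies (ARS) and showed that ARS is subgame perfect for two patient pools, assuming that a victim learns who attacked it and how strongly. They supported this assumption, and the extension to more pools, by simulation. *Our objective is to determine whether, and by what means, pools can sustain no-attack when attackers cannot be identified.*

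**System model:** We consider $n$ open pools that together hold all the power. We grant that the identification method of [1] works perfectly on every infiltration whose proceeds pass through the attacker's accounts. However, a pool may also let its miners collect their pay directly from the victim, where they look like ordinary members. A manager knows how much power it controls, but not the true pool sizes (see Section 3).

**Retaliation fails at every discount factor:** Suppose that one pool, unknown to the others, owns hidden power $h$. Against any deterministic public strategies without side payments, this power can earn its fair share plus a premium of order $h^2$ in every round, even during a war. The owner cannot be made to pay for the premium, because every pool is a suspect and the total reward is fixed. This gives a lower bound on equilibrium attacks that does not depend on patience. In an example with $n$ nearly equal pools, the bound is $\Omega(1/n)$, the same order as in the one-shot game (see Section 4 and Corollary 5.3).

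**A restitution strategy:** In RS, pools split their receipts in proportion to submitted work, so that an anonymous attack changes nobody's pay. The remaining temptation is to refuse to split. A refusal is public, and the other pools punish it with BWH. Under explicit conditions on patience and on the power that managers control, both sharing and punishing are optimal after every history (see Section 5).

**Necessity of restitution:** Consider any equilibrium that gives fair payoffs and no attacks on an open set of states. We prove that each pool's discounted revenue then equals its fair share *almost surely*. The pools must therefore insure one another completely against mining luck (see Section 5.3).

**Solo mining:** If hidden miners may also mine solo, and honest solo power is less than $(n-1)h$, a premium survives even side payments. When there are neither payments nor forks, it survives arbitrary randomized strategies (see Section 4.3).

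## 2 Background

**Withholding attacks:** A BWH attacker submits PPoWs to a victim and discards its FPoWs. The victim's pay per unit of power, called its *reward density*, falls. Since the difficulty adjusts, everybody else earns more. A FAW attacker keeps the FPoW and releases it when a third party publishes a block. In both cases, Sybil identities prevent the victim from expelling the attacker [2, 3].

**Detection and identification:** A victim can detect an attack statistically from its block count and fork rate. To identify the attacker, Kwon et al. [1] place moles in other pools and look for payouts that correlate with the victim's blocks. This method needs the proceeds to appear in the attacker's payouts. It sees nothing if the infiltrating miners are paid directly by the victim.

## 3 Model and Formulation

### 3.1 System Model

**Computational power:** There are $n\ge2$ open pools. Pool $i$ has power $\alpha_i$, where $\sum_i\alpha_i=1$. A part $\ell_i\in(0,\alpha_i)$ is *loyal* and follows the manager's orders. The remainder $c_i=\alpha_i-\ell_i$ is *regular*: it stays in pool $i$ and publishes every FPoW at once. The *state* is $\omega=(\alpha,\ell)$. Manager $i$ knows $\ell_i$. It does not know $\alpha$, because it cannot tell regular members from infiltrators.

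Each round produces one block of reward 1 and has three steps.

**Allocation:** Simultaneously, each pool $i$ sends *overt* power $x_{ij}\ge0$ and *covert* power $u_{ij}\ge0$ to each $j\ne i$, using at most $\ell_i$ in total. Overt miners stay on the payroll of pool $i$, and their earnings go to pool $i$, as in [1, 2]. Covert miners leave the payroll of pool $i$ and are paid directly by pool $j$. We write
$$X_j=\sum_kx_{jk},\qquad y_j=\sum_kx_{kj},\qquad \sigma_j=\alpha_j-\sum_ku_{jk}+\sum_ku_{kj},\qquad s_j=\sigma_j+y_j-X_j .$$
Here $\sigma_j\ge c_j+X_j$ is the *apparent size* of pool $j$, its payroll is $\sigma_j+y_j$, and $s_j$ is the power working on its blocks.

**Mining:** Power $p$ finds FPoWs as a Poisson process of rate $p$. Together with its allocation, each pool chooses a *release policy* for its loyal miners. The policy may publish an FPoW at once, later, or never, depending on the time, on those miners' FPoWs, and on published blocks. The first publication ends the round, at a time $\tau$. FPoWs held at that moment may be released as a fork, which is resolved by a fixed lottery depending only on the competing blocks. We denote by $J$ the pool whose block wins. This covers BWH, FAW with any network capability, and honest infiltration.

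**Settlement:** The values $\sigma,x,\tau,J$ and any fork become public. Each pool may then publicly offer fractions of its receipts to other pools, and may refuse payments from any pool. Refused money stays with the sender. Let $p_{ij}$ be the resulting fraction of $i$'s receipts that goes to $j$, so that $\sum_jp_{ij}=1$. Managers pay honestly, so the reward densities $\rho_j$ satisfy
$$(\sigma_j+y_j)\rho_j=\sum_ip_{ij}\Big(\mathbf 1\{J=i\}+\sum_kx_{ik}\rho_k\Big).\tag{1}$$
The matrix of this system has nonpositive off-diagonal entries and positive column sums $\sigma_j$. It therefore has a nonnegative inverse, and $\sum_j\sigma_j\rho_j=1$. Pool $i$'s miners earn
$$R_i=\Big(\alpha_i-\sum_ju_{ij}\Big)\rho_i+\sum_ju_{ij}\rho_j,\qquad\text{so}\quad\sum_iR_i=1 .$$
Without covert power or payments, this is the accounting of [1, 2].

### 3.2 Repeated Game

For a discount factor $\delta\in(0,1)$ per round, pool $i$'s payoff is
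$$U_i=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}R_i^t .$$
Its *fair share* is $\alpha_i$. Unless stated otherwise, strategies are *deterministic and public*: pool $i$'s actions are measurable functions of $\ell_i$ and the public record. A profile is *payment-free* if no pool offers a payment after any history. ARS, run with any estimates computed from the public record, is payment-free.

**Definition 3.1.** A profile is an *$\varepsilon$-equilibrium in state $\omega$* if no pool can gain more than $\varepsilon$ by any deviation, even one that is randomized and uses knowledge of $\omega$. It is an *equilibrium* if $\varepsilon=0$. An equilibrium is *perfect* if the same holds from every public history, at both the allocation and the settlement step.

Let $F_t$ be the power in round $t$ whose policy is anything other than publishing at once. The *attack level* of a profile in a state is
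$$W=(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}\frac{F_t}{1-F_t}.$$

## 4 Analysis of Retaliation

### 4.1 A Hidden Reserve

Fix $h\in(0,1)$ and numbers $0<\lambda_j<a_j$ with $\sum_ja_j=1-h$. Let $e_i$ be the $i$-th unit vector, and consider the $n$ states
$$\omega^i=(a+he_i,\ \lambda+he_i),\qquad i=1,\dots,n .$$
They differ only in which pool owns a loyal *reserve* of power $h$. We call the remaining power *visible*. The regular powers $c_j=a_j-\lambda_j$ are the same in all $n$ states. Put
$$C=\sum_jc_j,\qquad \Lambda=\sum_j\lambda_j,\qquad V=2\max_{S\subseteq\{1,\dots,n\}}\ \min\Big\{\sum_{j\in S}c_j,\ \sum_{j\notin S}c_j\Big\},$$
$$\kappa=V\int_0^\infty e^{-r}\Big(\frac{V}{1+3\Lambda}+1-e^{\Lambda r}\Big)^{+}dr\ \in(0,1].\tag{2}$$
The constant $\kappa$ increases with $V$, decreases with $\Lambda$, and does not otherwise depend on $n$.

For a given profile, let $\Gamma_i$ be the supremum of pool $i$'s payoff over its deviations in state $\omega^i$, minus its fair share $a_i+h$.

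### 4.2 Failure of Retaliation

**Theorem 4.1 (Retaliation fails).** *Let $G=(1-h)\kappa^2h^2/16$. For every $\delta\in(0,1)$ and every payment-free profile of deterministic public strategies,*
$$\sum_i\Gamma_i\ \ge\ (n-1)\,G.\tag{3}$$
*Consequently, if the profile is an $\varepsilon$-equilibrium with attack level at most $W$ in each of $\omega^1,\dots,\omega^n$, then*
$$n\varepsilon+\big(1+(n-1)h\big)W\ \ge\ (n-1)\,G.\tag{4}$$
*This remains true if the exact withholding power inside every pool is announced after each round.*

A proof appears in Appendix A.1. The reserve first spreads itself over the pools in proportion to their sizes, which earns exactly $h$ whatever the others do. It then tosses a coin to choose one of two groups of pools, withholds blocks in that group, and shifts some power to the other. The main step is to show that this pays against arbitrary simultaneous BWH and FAW attacks, despite the feedback in (1). The public record has the same law whoever owns the reserve, so punishments only move revenue among the suspects.

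The bound contains no $\delta$ and assumes no statistical noise. Thus neither patience nor better detection removes it. The proof uses only the incentive of pool $i$ in state $\omega^i$, where that pool can infer the state from $\ell_i$. Hence (4) also applies to Bayesian equilibria in such strategies, for any full-support prior on the $n$ states.

### 4.3 Solo Mining

In this subsection only, we add honest solo miners of total power $\alpha_0\ge0$, so that $\sum_ja_j=1-h-\alpha_0$, and we allow covert power to mine solo. All solo miners publish at once, keep their rewards, and are indistinguishable.

**Theorem 4.2.** *Suppose $h'=h-\alpha_0/(n-1)>0$, and let $G=Ch'^2/4$. For every $\delta$, inequality (3) holds for*

*(a) every profile of deterministic public strategies, with or without payments, and*

*(b) every payment-free profile that never creates forks, even if it uses private information and arbitrary randomization.*

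*For payment-free profiles in either class, (4) holds as well.*

A proof appears in Appendix A.2. By part (a), when the reserve can mine solo under these conditions, no such equilibrium gives fair payoffs in all $n$ states. We now return to the model of Section 3, where payments change the answer.

## 5 Analysis of Restitution

### 5.1 Strategy Description

RS has one parameter, the length $T\in\{1,2,\dots,\infty\}$ of a punishment. At any time, at most one pool is the *outcast*, and the other pools are *members*. Initially there is no outcast.

> **Algorithm 1: RS$_T$ for each pool**
>
> **S1. Allocation.** If there is no outcast, mine honestly at home. Otherwise, a member sends all its loyal power overtly to the outcast, and the outcast sends all its loyal power covertly to the member with the lowest index. All infiltrators discard their FPoWs.
>
> **S2. Settlement.** A member divides its receipts among all members, itself included, in proportion to their payrolls $\sigma_j+y_j$. It accepts payments from members only. The outcast keeps its receipts.
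>
> **S3. Standing.** A member that violates S2 becomes the outcast for the next $T$ rounds, and any previous outcast is readmitted. If several members violate S2, the lowest index is chosen.

RS uses no test for attacks and no knowledge of the true pool sizes. In particular, S3 does not punish attacks.

### 5.2 Equilibrium Analysis

Write $\ell_{-i}=\sum_{j\ne i}\ell_j$ and $c_{-i}=\sum_{j\ne i}c_j$, and define
$$N_i=\ell_{-i}c_{-i}-\ell_ic_i,\qquad \Phi_i=\frac{c_iN_i}{(1-c_i)(c_i+N_i)} .$$
While pool $i$ is the outcast, each member's expected reward density is $1+\Phi_i$, and pool $i$ loses $(1-\alpha_i)\Phi_i$ per round.

**Theorem 5.1 (Restitution works).** *Suppose that, for every $i$, we have $\ell_i\le\alpha_i/2$, $N_i>0$, and*
$$1-\delta\ \le\ \delta(1-\delta^T)(1-\alpha_i)\Phi_i.\tag{5}$$
*Then RS$_T$ is an equilibrium in which no attack occurs and pool $i$ earns exactly $\alpha_i$ in every round. The equilibrium is perfect if, in addition, every $\alpha_i<1/2$ and there is $\theta\le1/4$ with $2\theta/3\le\ell_i/\alpha_i\le\theta$ for all $i$.*

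A proof appears in Appendix A.3. If all pools have the same loyal fraction $\theta\le1/4$, then $N_i=\theta(1-\theta)(1-2\alpha_i)$. In that case RS is perfect for sufficiently large $\delta$ and $T$ whenever no pool holds half of the power.

Perfection needs care, because nobody can check whether a punisher discards its FPoWs. A member could also hide miners in the outcast and help it win. The proof shows that S1 is a best response within each round, so S1 needs no enforcement.

### 5.3 Necessity of Restitution

**Theorem 5.2 (Luck must be shared).** *Let $\Omega$ be a nonempty open set of states. Suppose that a profile of deterministic public strategies is an equilibrium in every state of $\Omega$. Suppose also that, in each of these states, it gives $U_i=\alpha_i$ for all $i$ and almost surely involves no infiltration or withholding. Then, in every state of $\Omega$ and for every $i$,*
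$$(1-\delta)\sum_{t\ge1}\delta^{t-1}R_i^t=\alpha_i\qquad\text{almost surely.}$$
*Moreover, $1-\delta\le\min_i\alpha_i$.*

A proof appears in Appendix A.4. It uses the public record of Section 3.1, in which a discarded FPoW looks like bad luck. The set $\Omega$ can be arbitrarily small. Thus every fair no-attack equilibrium of this kind gives each pool the same realized discounted revenue as RS.

The next corollary compares retaliation and restitution on the same states.

**Corollary 5.3.** *Let $n\ge4$, $h=1/(9n+1)$, $a_j=9h$ and $\lambda_j=3h/2$. There is an absolute constant $\gamma>0$ such that the following hold.*

1. *For every $\delta$, a payment-free profile of deterministic public strategies that is an equilibrium in all of $\omega^1,\dots,\omega^n$ has attack level at least $\gamma/n$ in one of them.*
2. *For $\delta$ close enough to 1, RS$_\infty$ is a perfect equilibrium with attack level 0 in all of them.*

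A proof appears in Appendix A.5. There we also check that retaliation would sustain no-attack in this example if all deviations were attributed, so the failure is due to anonymity. For comparison, in Eyal's one-shot game with $n$ identical pools holding all the power, the symmetric first-order condition gives total infiltration $1/n$.

## 6 Numerical Analysis

Table 1 evaluates our conditions for the five pool sizes used in [1]. We assume that all power is in open pools and that 10% of each pool is loyal. Each row then depends only on that pool's size, and $\delta$ and $T$ must meet the requirements of every pool.

| Pool size | Loss as outcast, relative to fair share | Sufficient $\delta$ ($T=\infty$) | Necessary $\delta$ | Sufficient $T$ at $\delta=1-10^{-5}$ |
|---|---|---|---|---|
| 25% | 14.5% | 0.965 | 0.750 | 28 |
| 15% | 28.1% | 0.960 | 0.850 | 24 |
| 10% | 39.6% | 0.962 | 0.900 | 26 |
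| 3.5% | 65.2% | 0.978 | 0.965 | 44 |
| 2% | 74.3% | 0.986 | 0.980 | 68 |

*Table 1: The sufficient condition (5) and the necessary condition of Theorem 5.2.*

These discount factors are per block, so they require little patience. With ten-minute blocks, half a day of punishment suffices for all five sizes. For a small pool and a common loyal fraction $\theta$, condition (5) with $T=\infty$ reads $1-\delta\le(1-\theta+o(1))\alpha_i$. This is asymptotically within a factor $1-\theta$ of the necessary condition.

The lower bounds of Section 4 are numerically small, and we have not optimized their constants. For example, with $n=10$, $h=0.02$, $\alpha_0=0.01$ and $C=0.85$, Theorem 4.2 gives $W\ge5.7\times10^{-4}$ for payment-free equilibria.

## 7 Discussion

### 7.1 Closed Pools and Solo Miners

Our results do not cover a large honest population outside the pools, which the two-pool analysis of [1] allows. A general war then moves revenue to the outsiders and may punish all suspects at once.

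If loyal power can mine solo, RS is no longer an exact equilibrium. However, when $\alpha_0=0$, a pool that keeps obeying S2 gains little. Suppose that it mines solo with power $m$, and let $d=\ell_i-m$. A solo block wins with probability at most $m/(1-d)$, and all pools pay the same density. Hence the gain per round is at most
$$(1-\alpha_i)\frac{md}{(1-m)(1-d)}\le\frac{\ell_i^2}{(2-\ell_i)^2}.$$
This is quadratic in the hidden power, like the unavoidable premium in Theorem 4.2.

### 7.2 Centralization

Under RS, each pool still builds its own blocks and selects its own transactions. Financially, however, the pools act as one. By Theorem 5.2, a fair and robust no-attack equilibrium cannot avoid this in our model.

### 7.3 Scope of the Model

We assume risk-neutral pools, no fees, no migration of regular miners, allocations that are fixed within a round, and no private chains longer than one block. Theorem 4.1 does not cover strategies that place covert power by private coin tosses, and we leave that case open. Theorem 5.1 concerns deviations by single pools.

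## 8 Related Work

Rosenfeld [4] described block withholding, and Courtois and Bahack [5] and Luu et al. [6] showed that it can be profitable. Eyal [2] introduced the game among pools, whose one-shot equilibria were studied further in [7, 8]. Kwon et al. [3] introduced FAW and showed that the larger of two pools can win. Doger and Ulukus [9] analyze attacks that adjust power within a round. Other defenses change a pool's internal rewards [10] or the proof of work [4, 11]. The closest work is [1], whose equilibrium theorem assumes attribution and is therefore consistent with ours.

Several ingredients come from earlier work. The authors of SmartPool [12] observed that withholding is unprofitable when there is only one pool, which is the idea behind S2. Summing incentive constraints over indistinguishable suspects under a fixed budget is familiar from team problems [13, 14], and is related to joint rationality in belief-free equilibria [15]. Radner, Myerson and Maskin [16] gave a repeated partnership that remains inefficient at every discount factor. The structure of S3 follows Abreu [17], and self-enforcing insurance and payments are studied in [18, 19].

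To our knowledge, the new parts are the reserve's guarantee against arbitrary retaliation, the resulting bounds for all discount factors, the credible enforcement of sharing under covert attacks, and the necessity of sharing.

## 9 Conclusion

We studied repeated FAW and BWH attacks without assuming that attackers can be identified. When open pools hold all the power, deterministic retaliation leaves a level of attacks that patience cannot remove. This makes Eyal's objection precise. Under explicit conditions, pools can still reach an exact no-attack equilibrium by sharing rewards and punishing only a refusal to share. Any fair no-attack equilibrium that tolerates uncertainty about pool sizes must share mining luck just as completely.

## A Appendix

### A.1 Proof of Theorem 4.1

Fix the allocations and release policies of a round, and let $q_j=\Pr(J=j)$ and $\bar\rho=\mathbb E\rho$. Without payments, (1) gives
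$$A\bar\rho=q,\qquad A=\operatorname{diag}(\sigma+y)-(x_{jk})_{j,k}.$$
Here $A^{-1}\ge0$ and $A\mathbf 1=s$.

**Lemma A.1.** *In a round without payments, every unit of power earns at most $\mathbb E\tau\le1/(1-F)$ in expectation. Hence a payment-free profile has $U_i\le\alpha_i(1+W)$.*

*Proof.* By optional stopping, power $p$ finds $p\,\mathbb E\tau$ FPoWs in expectation during the round. Thus $q\le s\,\mathbb E\tau$, and so $\bar\rho\le\mathbb E\tau\,A^{-1}s=\mathbb E\tau\,\mathbf 1$. The same count bounds the reward of solo power when it is present. The round ends no later than the first FPoW of the power $1-F$ that publishes at once, so $\mathbb E\tau\le1/(1-F)$. ∎

The next lemma shows that overt infiltration cannot cancel the effect of moving blocks between pools.

**Lemma A.2.** *Let $A$ be as above, with $\sum_j\sigma_j=1$, $X_j\le\sigma_j$ and $\sum_jX_j\le\Lambda$. Let $v$ satisfy $|v_j|\le\sigma_j$, and let $A^{\mathsf T}\psi=v$. Then $|\psi_j|\le1$ for all $j$, and*
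$$\psi\cdot v\ \ge\ \frac{\|v\|_1^2}{1+3\Lambda}.$$

*Proof.* The equations for $\psi$ are
$$v_j=\sigma_j\psi_j+\sum_kx_{kj}(\psi_j-\psi_k).\tag{6}$$
At an index maximizing $|\psi_j|$, they give $\sigma_j|\psi_j|\le|v_j|$. This proves the first claim.

Multiply (6) by $\psi_j$, sum over $j$, and use $2\psi_j(\psi_j-\psi_k)=(\psi_j-\psi_k)^2+\psi_j^2-\psi_k^2$. We obtain
$$\psi\cdot v=\sum_j\Big(\sigma_j+\frac{y_j-X_j}{2}\Big)\psi_j^2+\frac12\sum_{k,j}x_{kj}(\psi_j-\psi_k)^2 .$$
By (6), $\|v\|_1\le\sum_j\sigma_j|\psi_j|+\sum_{k,j}x_{kj}|\psi_j-\psi_k|$. Since $y_j\ge0$, the Cauchy–Schwarz inequality gives
$$\|v\|_1^2\le\Big(\sum_j\frac{\sigma_j^2}{\sigma_j-X_j/2}+2\sum_jX_j\Big)\,\psi\cdot v .$$
Finally, $X_j\le\sigma_j$ implies $\sigma_j^2/(\sigma_j-X_j/2)\le\sigma_j+X_j$, so the bracket is at most $1+3\Lambda$. ∎

**Lemma A.3.** *Fix any allocations and release policies of the visible power in a round without payments. Then the reserve has a plan with expected revenue at least $h+(1-h)\kappa^2h^2/16$.*

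*Proof.* **The plan.** Let $b_j\ge c_j+X_j$ be the apparent sizes without the reserve, and put $\sigma^0_j=b_j/(1-h)$. Choose $v$ with
$$\sum_jv_j=0,\qquad|v_j|\le c_j,\qquad\|v\|_1=V .$$
To do so, take the partition defining $V$, set $v_j=c_j$ on its lighter side, and let $v_j$ be a suitable common negative multiple of $c_j$ on the other side. Let $\eta=h\kappa/4$, and define $r_0$ by $e^{\Lambda r_0}=1+V/(1+3\Lambda)$.

The reserve picks a sign $\pm$ uniformly at random and places power
$$w^\pm_j=h\sigma_j^0\pm\eta v_j\ge0$$
in pool $j$. Of this power, $h(\pm v_j)^+\le w_j^\pm$ is *active*. An FPoW that active power finds before time $r_0$ is published at once. All other FPoWs of the reserve are discarded.

The apparent sizes become $\sigma^\pm=\sigma^0\pm\eta v\ge b$. Let $q^\pm$ and $\bar\rho^\pm$ be the winning probabilities and expected densities. We have $w^\pm=h\sigma^\pm\pm(1-h)\eta v$ and $\sigma^\pm\cdot\bar\rho^\pm=1$. Therefore the reserve's expected revenue is
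$$h+\tfrac12(1-h)\,\eta\ v\cdot(\bar\rho^+-\bar\rho^-).\tag{7}$$

**From densities to blocks.** Let $A$ be the matrix for $\sigma^0$ and $x$, and take $\psi$ from Lemma A.2. Then $(A\pm\eta\operatorname{diag}v)\bar\rho^\pm=q^\pm$, so
$$v\cdot\bar\rho^\pm=\psi\cdot q^\pm\mp\eta\sum_j\psi_jv_j\bar\rho_j^\pm .$$
Since $|\psi_jv_j|\le c_j\le\sigma_j^\pm$, the last sum has absolute value at most 1. Hence
$$v\cdot(\bar\rho^+-\bar\rho^-)\ge\psi\cdot(q^+-q^-)-2\eta.\tag{8}$$

**Coupling.** Under either sign, the active power is $\pi=hV/2$. Couple the two rounds by using the same visible FPoWs and the same time $\zeta\sim\mathrm{Exp}(\pi)$ for the first active FPoW. That FPoW belongs to pool $j$ with probability $2(\pm v_j)^+/V$. If $\zeta>r_0$, or if the round ends before $\zeta$, the winner has the same law under both signs. Given $\zeta=r\le r_0$, two cases remain.

- No visible FPoW has been found by time $r$. This has probability $e^{-(1-h)r}$. The active FPoW then wins, because nobody holds a block to fork with. The expectations of $\psi_J$ under the two signs differ by $2\,\psi\cdot v/V$.
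- Some visible FPoW has been found, but the round is still running. Regular miners publish at once, so this has probability at most $e^{-Cr}-e^{-(1-h)r}=e^{-(1-h)r}(e^{\Lambda r}-1)$. The difference is at least $-2$, whatever forks occur.

It follows that
$$\psi\cdot(q^+-q^-)\ge h\int_0^{r_0}e^{-(1-h+\pi)r}\big[\psi\cdot v-V(e^{\Lambda r}-1)\big]dr\ge h\kappa .$$
The last step uses Lemma A.2, the choice of $r_0$, and $\pi\le h$. By (7) and (8), the reserve earns at least
$$h+\tfrac12(1-h)\eta(h\kappa-2\eta)=h+(1-h)\kappa^2h^2/16 .\qquad∎$$

We now prove the theorem. In state $\omega^i$, let pool $i$ deviate as follows. It runs its visible power according to its own strategy for loyal power $\lambda_i$, ignoring the reserve. It runs the reserve according to Lemma A.3 in every round. The reserve is sent covertly, except that its part in pool $i$ stays at home. The deviator can compute $b$ because strategies are deterministic and public.

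In all $n$ scenarios, every pool $j$ applies its strategy for $\lambda_j$, and the reserve follows the same rule. The whole process, including any announcement of withholding power, therefore has the same law in each scenario.

Let $P_j$ be the discounted expected revenue of pool $j$'s visible power, and let $H$ be that of the reserve. Then $\sum_jP_j+H=1$ and $H\ge h+G$. The deviation earns $P_i+H$, so
$$\sum_i\Gamma_i\ge\sum_i(P_i+H-a_i-h)=(n-1)(H-h)\ge(n-1)G .$$
This is (3). In an $\varepsilon$-equilibrium, Lemma A.1 gives $\Gamma_i\le\varepsilon+(a_i+h)W$. Summing over $i$ gives (4). ∎

### A.2 Proof of Theorem 4.2

We use the same $n$ scenarios with a different plan. The reserve places power $d$ in the pools, where it discards every FPoW, and mines solo with $h-d$. Put $\phi=h'/2$.

Condition on the allocations and policies of a round. Let $g$ be the expected reward per unit of solo power, and let $H$ be the reserve's expected revenue in this round. If the first FPoW among the other $1-d$ units of power is a solo FPoW, it wins. Hence $g\ge1/(1-d)\ge1+d$.

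**Case (a):** Let $B\ge C$ be the sum of the apparent sizes without the reserve. Choose $d$ with $d/(B+d)=\phi$, and spread it in proportion to those sizes. Then $Ch'/2\le d<h$. The infiltrating power receives the fraction $\phi$ of the pools' total reward, whatever payments they make. Since solo power totals $1-B-d$,
$$H=(h-d)g+\phi\big(1-(1-B-d)g\big)=h+(h-\phi)(g-1).$$

**Case (b):** Choose $d$ with $d/(C+d)=\phi$, and spread it in proportion to the $c_j$. Again $Ch'/2\le d<h$. This plan does not depend on the other actions. The deviator ignores the reserve's observations, so the $n$ scenarios have the same law even for private randomized strategies.

Without forks, every solo FPoW found during the round wins, so $g=\mathbb E\tau$. By Lemma A.1, no power earns more than $g$ per unit. The regular miners and the infiltrating reserve therefore earn at least $1-(1-C-d)g$ together, and the reserve receives the fraction $\phi$ of their total. As before, $H\ge h+(h-\phi)(g-1)$.

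In both cases, the visible power earns $1-\alpha_0g-H$. The sum of the $n$ deviators' excess revenues in the round is thus
$$(n-1)(H-h)-\alpha_0(g-1)\ \ge\ (n-1)(h'-\phi)(g-1)\ \ge\ (n-1)\,Ch'^2/4 .$$
Averaging over rounds gives (3). For payment-free profiles, (4) follows from Lemma A.1 as in Appendix A.1. ∎

### A.3 Proof of Theorem 5.1

If all members obey S2, then (1) gives them a common density $\rho_M$, whatever happened during allocation and mining. If there is no outcast, $\sum_j\sigma_j\rho_j=1$ gives $\rho_M=1$. Hence $R_i=\alpha_i$ under every attack.

Now let $o$ be the outcast, and abbreviate $\sigma=\sigma_o$, $y=y_o$, $s=s_o$ and $q=\Pr(J=o)$. No payment passes between $o$ and the members, so
$$(\sigma+y)\rho_o=\mathbf 1\{J=o\}+X_o\rho_M,\qquad\sigma\rho_o+(1-\sigma)\rho_M=1 .$$
With $\Delta=\rho_M-\rho_o$, these equations give
$$\rho_M=1+\sigma\Delta,\qquad\mathbb E\Delta=\frac{s-q}{y+\sigma(1-s)}.\tag{9}$$
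A pool $i$ that owns $m$ of the $\sigma$ units in the outcast's apparent size earns
$$R_i=\alpha_i\rho_M-m\Delta=\alpha_i+(\alpha_i\sigma-m)\Delta.\tag{10}$$
Write $c=c_o$, $L=\ell_{-o}$ and $Q=c_{-o}$, so that $L+Q=1-\alpha_o$. Let $N(z)=LQ-z(\alpha_o-z)$. Then $N(c)=N_o$ and
$$(z+L)(z+Q)=z+N(z).\tag{11}$$

**Lemma A.4.** *Suppose $\ell_o\le\alpha_o/2$ and $N_o>0$. If the members follow S1 and S2, the outcast's expected revenue is at most $\alpha_o-(1-\alpha_o)\Phi_o$, with equality under S1.*

*Proof.* Let $z\in[c,\alpha_o]$ be the outcast's own power working on its blocks. Then $y=L$, $s=z+L$ and $m=\sigma\ge z$. Since $c\ge\alpha_o/2$, the function $N(z)$ is increasing and positive on this range.

The members' infiltrators discard their FPoWs, and their regular miners publish at once. Thus $q\le z/(z+Q)$ for every release policy of the outcast. By (11), $s-q\ge N(z)/(z+Q)>0$. Also,
$$\frac{\sigma}{L+\sigma(1-s)}\ge\frac{z}{L+z(1-s)}=\frac{z}{(z+L)(1-z)} .$$
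Therefore (9) and (11) give
$$\sigma\,\mathbb E\Delta\ge\frac{zN(z)}{(1-z)(z+N(z))}=\frac1{(1-z)\big(1/z+1/N(z)\big)}\ge\Phi_o,$$
because this expression increases with $z$. Under S1 we have $z=\sigma=c$, and every inequality is an equality. Equation (10) completes the proof. ∎

**Lemma A.5.** *Assume also the additional conditions of Theorem 5.1. Suppose that member $k$ obeys S2 and all other pools follow S1 and S2. Then $k$'s expected revenue is at most $\alpha_k(1+\Phi_o)$, with equality under S1.*

*Proof.* Equality under S1 follows from (9) and Lemma A.4. For the bound, suppose $k$ places power $p\le\ell_k$ in the outcast, of which $m$ is covert. Its other allocations and its release policy are arbitrary. Put $L'=L-\ell_k$ and $Y=L'+p$. Then $\sigma=c+m$ and $s=\sigma+y=c+Y$. By (9) and (10),
$$\mathbb ER_k-\alpha_k=f(m)\Big(1-\frac qs\Big),\qquad f(m)=\frac{\alpha_kc-(1-\alpha_k)m}{1-c-m}.$$
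Since $\alpha_k+c\le1$, we have $f(m)\le f(0)$.

**Case (i): $f(m)\ge0$.** The members have power $1-\alpha_o-Y$ working on their own blocks. The outcast wins whenever its regular miners find an FPoW before that power does. Hence
$$\frac qs\ge\frac{c}{(c+Y)(c+1-\alpha_o-Y)}\ge\frac{c}{(c+L)(c+Q)}=\frac{c}{c+N_o},$$
where we used $Y\le L\le(1-\alpha_o)/2$. The gain is therefore at most $f(0)N_o/(c+N_o)=\alpha_k\Phi_o$.

**Case (ii): $f(m)<0$.** Here $k$ would like the outcast to win. We show that $q\le s$, so that the gain is at most 0.

Let $Z=c+p$. Then $q\le Z/(Z+Q)$ and $s=Z+L'$. Since $1-L'-Q=\alpha_o+\ell_k$,
$$(Z+L')(Z+Q)-Z=L'Q-Z(\alpha_o+\ell_k-Z)\ge L'Q-\tfrac14(\alpha_o+\ell_k)^2 .$$
It suffices to show that the right side is nonnegative.

Put $\theta'=\theta/(1-\theta)\le1/3$. From $f(m)<0$, $m\le\theta\alpha_k$ and $c\ge(1-\theta)\alpha_o$, we get $\alpha_o<\theta'(1-\alpha_k)$. Together with $\alpha_k<1/2$, this gives
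$$\alpha_o+\ell_k<\theta',\qquad1-\alpha_o-\alpha_k>\tfrac13,\qquad1-\alpha_o>\tfrac23 .$$
Thus $L'>2\theta/9$ and $Q>2(1-\theta)/3$, and so
$$L'Q>\frac{4\theta(1-\theta)}{27}\ge\frac{\theta'^2}{4}.$$
The last inequality is $16(1-\theta)^3\ge27\theta$, which holds for $\theta\le1/4$. ∎

We now prove the theorem. Under RS$_T$, a member $k$ always has continuation payoff at least $\alpha_k$. If it violates S2, its continuation payoff from the next round is
$$\alpha_k-(1-\delta^T)(1-\alpha_k)\Phi_k .$$
Its current revenue rises by at most 1, because revenues lie in $[0,1]$. By (5), violating S2 is never profitable, whatever allocation and mining outcome preceded it. The outcast's settlement choices have no effect.

If S2 is obeyed, allocations and release policies do not affect future standings. They are irrelevant to revenue when there is no outcast. Otherwise, S1 is optimal by Lemmas A.4 and A.5. So no deviation lasting one round is profitable. By induction no finite deviation is profitable, and since revenues are bounded and $\delta<1$, no deviation is. This proves perfection.

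Starting from the initial history, a single deviator can make only itself the outcast. The equilibrium claim therefore needs Lemma A.4 but not Lemma A.5. ∎

### A.4 Proof of Theorem 5.2

Fix $\omega=(\alpha,\ell)\in\Omega$. On the equilibrium path, the pairs $(\tau_t,J_t)$ are independent across rounds, with density $\alpha_je^{-r}$ at $(r,j)$, and they determine the public record. Let
$$D_k=(1-\delta)\sum_{t\ge1}\delta^{t-1}\rho_k^t .$$
These are bounded functions of the pairs, with $\sum_k\alpha_kD_k=1$. Fairness gives $\mathbb ED_k=1$.

Fix a round $t$, and let $\mathcal H$ denote the outcomes of the earlier rounds. Define
$$f_k(\mathcal H,r,j)=\mathbb E[D_k\mid\mathcal H,\ \tau_t=r,\ J_t=j],$$
$$g_k(\mathcal H,r)=\mathbb E[D_k\mid\mathcal H,\ \tau_t>r]=\int_r^\infty e^{r-r'}\sum_j\alpha_jf_k(\mathcal H,r',j)\,dr'.\tag{12}$$
We claim that $f_i(\mathcal H,r,j)\ge g_i(\mathcal H,r)$ almost everywhere, for all $i$ and $j$.

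For small $h>0$, the state
$$\omega'=\big(\alpha+h(e_i-e_j),\ \ell+he_i\big)$$
lies in $\Omega$. In state $\omega'$, let pool $i$ follow its strategy for loyal power $\ell_i$, and let its extra power $h$ mine honestly in pool $j$ forever. This power is sent covertly if $j\ne i$ and stays at home if $j=i$. The public record then has its equilibrium law for state $\omega$. Pool $i$'s discounted revenue is
$$\alpha_iD_i+h\,\mathbf 1\{j\ne i\}D_j .$$
The expectation of this revenue is $i$'s fair share in $\omega'$, which is its equilibrium payoff there. Hence no modification of this plan can increase its payoff.

Take any measurable set $E$ of pairs $(\mathcal H,r)$, and modify the plan as follows. If the extra power finds the first FPoW of round $t$ at a time $r$ with $(\mathcal H,r)\in E$, it discards that one FPoW. By memorylessness, the outcome of the round then has its equilibrium law conditioned on $\tau_t>r$. The discarded FPoW leaves no other trace. The payoff changes by
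$$h\,\mathbb E\int_0^\infty\mathbf 1_E\,e^{-r}\Big[\alpha_i(g_i-f_i)+h\,\mathbf 1\{j\ne i\}(g_j-f_j)\Big]dr,$$
where $f_i$ and $f_j$ are evaluated at $(\mathcal H,r,j)$. This change is nonpositive for every $E$, so the bracket is nonpositive almost everywhere. Letting $h\to0$ along a sequence proves the claim.

Since $\sum_i\alpha_if_i=\sum_i\alpha_ig_i=1$, all the claimed inequalities are equalities. Substituting in (12) gives
$$g_i(\mathcal H,r)=\int_r^\infty e^{r-r'}g_i(\mathcal H,r')\,dr' .$$
Differentiating shows that $g_i$ is constant in $r$. Therefore $f_i=g_i(\mathcal H,0)=\mathbb E[D_i\mid\mathcal H]$ almost surely.

Thus no round changes the conditional expectation of $D_i$. By bounded martingale convergence, $D_i=1$ almost surely. This is the first assertion, because $R_i^t=\alpha_i\rho_i^t$ on the equilibrium path.

Finally, pool $i$ wins the first round with positive probability. It can then keep the whole block and obtain discounted revenue at least $1-\delta$. Following the profile gives it exactly $\alpha_i$. Hence $1-\delta\le\alpha_i$. ∎

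### A.5 Proof of Corollary 5.3

Every pool has $c_j=7.5h$. Thus
$$V=15\lfloor n/2\rfloor h\ge\frac{7.5(n-1)}{9n+1}>\frac12,\qquad\Lambda=1.5nh<\frac16 .$$
By (2), $\kappa$ is at least a positive absolute constant. Inequality (4) with $\varepsilon=0$ and $h=1/(9n+1)$ gives part 1.

In each state, every loyal fraction is $1/6$ or $1/4$, and every $\alpha_j\le10h<1/2$. Moreover, $\ell_{-j}\ge4.5h>\ell_j$ and $c_{-j}>c_j$, so $N_j>0$. Theorem 5.1 with $\theta=1/4$ gives part 2.

For comparison, suppose that every deviation were attributed. Let all other pools answer a deviation by pool $j$ with permanent overt BWH, using all their loyal power and making no payments. As in Lemma A.1, every expected density is at most $\mathbb E\tau\le1/C\le37/30$. Since the infiltrators discard their FPoWs, (1) gives
$$\bar\rho_j\le\frac{\sigma_j}{\sigma_j+\ell_{-j}}\,\mathbb E\tau\le\frac{20}{29}\,\mathbb E\tau .$$
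At least three quarters of pool $j$'s power is regular and earns this density. Pool $j$ therefore earns at most
$$\frac{37}{30}\Big(\frac14+\frac34\cdot\frac{20}{29}\Big)\alpha_j<0.95\,\alpha_j$$
per round. With attribution, this threat makes no-attack a Nash equilibrium for $\delta$ close to 1. ∎
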